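# Cube-Root Oracle Complexity for Convex Functions Whose Curvature Is Dominated by an Unknown Matrix of Bounded Trace

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study black-box minimization of convex functions whose curvature lies between $mI$ and $mI+M$, where $M$ is a fixed but unknown positive semidefinite matrix. Regularized linear models with smooth convex losses have this form. Let $L=m+\operatorname{tr}M$. For known $m>0$, we give a deterministic method that uses only function values and gradients and converges globally at rate $1-\Omega((m/L)^{1/3})$ per oracle call. The triple momentum method, tuned with the same constants, has rate $1-\sqrt{m/L}$. For $m=0$, given a bound $R$ on the distance to a minimizer, the error after $t$ calls is $\mathcal O(LR^2/t^3)$. Neither bound involves the dimension or any continuity of the Hessian. In high dimension, both are optimal up to absolute constants among deterministic methods. Each iteration solves an auxiliary convex program whose size depends only on the iteration count, and the constants we prove are large.**

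***Index Terms*—Optimization algorithms, oracle complexity, cutting-plane methods.**

## I. Introduction

We are interested in solving

$$\underset{x\in\mathbb R^n}{\text{minimize}}\; f(x) \tag{1}$$

for a convex $f$ that is available only through an oracle returning $f(x)$ and $\nabla f(x)$.

Suppose $f$ is $m$-strongly convex with an $L$-Lipschitz gradient, and let $\kappa=L/m$. The triple momentum (TM) method of Van Scoy, Freeman, and Lynch [1] converges globally at rate $1-1/\sqrt\kappa$, halving the iteration bound of Nesterov's method [2]. Drori and Taylor [3] proved that this rate cannot be improved in high dimension. For twice continuously differentiable functions, a further factor of $\sqrt2$ is available asymptotically [4].

The functions on which the TM method was tested [1, Sec. IV] have more structure than this class records. They are linear models,

$$f(x)=\sum_{i=1}^p \ell_i(a_i^Tx)+\frac m2\|x\|^2, \tag{2}$$

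where each $\ell_i$ is convex with a $1$-Lipschitz derivative. Logistic regression, Huber regression, and squared-hinge classification also have this form. The curvature of (2) can change abruptly from point to point, but it always lies below the single matrix $mI+M$ with $M=\sum_i a_ia_i^T$. The usual a priori smoothness constant $L=m+\sum_i\|a_i\|^2$ bounds the *sum* of the eigenvalues of $M$. Can a black-box method, which never sees $M$, profit from this?

For quadratics it can. Conjugate gradients removes large eigenvalues at the cost of one step each [5], so a trace bound reduces $\kappa^{1/2}$ to $\kappa^{1/3}$ [6]. Liu et al. [7] obtained nearly tight bounds of this kind for quadratics. Their extension to other functions requires a Lipschitz Hessian, as does the dimension-dependent quasi-Newton rate of [8]. Adaptive preconditioning handles an unknown $M$, but its accelerated guarantee remains of order $1/t^2$ [9]. A related gain for matrix games [10] uses direct products with the data matrix. Earlier combinations of acceleration with cutting planes give the smaller of the two complexities [11] or their product [12].

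In this letter we obtain the cube-root complexity globally, for every convex function dominated by such a matrix; see Table I. To our knowledge, this is the first dimension-free improvement of the exponent $1/2$ for (2) that uses only the first-order oracle and assumes nothing about the variation of the Hessian. Our algorithm, the centered momentum (CM) method, needs neither $M$ nor $L$, and it adapts to the whole spectrum of $M$.

**TABLE I.** Order of the number of oracle calls per digit of accuracy, with $\kappa=(m+\operatorname{tr}M)/m$

| Method | Calls |
|---|---|
| Gradient descent | $\kappa$ |
| Nesterov's method [2], TM method [1] | $\kappa^{1/2}$ |
| Conjugate gradients (quadratics only) [5], [6] | at most $\kappa^{1/3}$ |
| CM method (Theorem 1) | at most $\kappa^{1/3}$ |
| Lower bound for deterministic methods (Theorem 3) | $\kappa^{1/3}$ |

Several ingredients are borrowed. Our center is a regularized version of the inscribed-ellipsoid center of Tarasov, Khachiyan, and Erlikh [13]. The regularizer is a Gaussian relative entropy, as in confidence-weighted learning [14], and bounding a number of updates by the spectrum of the data is familiar from the second-order perceptron [15]. The averaging step and the stopping certificate follow accelerated level methods [16]. The new step is an acceptance rule that controls successive gradient differences in the unknown geometry of $M$, together with a determinant estimate that turns this control into a bound on the number of cuts.

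Section II presents the method and Section III analyzes it. Section IV gives lower bounds, one of which is proved in the Appendix, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. Eigenvalues $\lambda_j(\cdot)$ and singular values $s_j(\cdot)$ are in decreasing order. We write $\ln^+x=\ln\max\{1,x\}$. Arithmetic is exact, and complexity counts oracle calls.

## II. Main Result

*Definition 1 (Function Class):* For $m\ge0$ and a nonzero matrix $M\succeq0$, let $\mathcal S_{m,M}$ be the set of differentiable $f:\mathbb R^n\to\mathbb R$ that have a minimizer $x_\star$ and satisfy

$$\frac m2\|h\|^2\le f(x+h)-f(x)-\nabla f(x)^Th\le\frac12h^T(mI+M)h \tag{3}$$

for all $x$ and $h$. We write $f_\star=f(x_\star)$ and $L=m+\operatorname{tr}M$.

The complexity is governed by the following quantity. For $\eta>0$, let $d(M,\eta)$ be the smallest integer $d\ge1$ such that

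$$\sum_{j=1}^n\ln^+\frac{\lambda_j(M)}{\eta d^2}\le d. \tag{4}$$

*Definition 2 (Center):* Fix $o\in\mathbb R^n$ and $\sigma>0$, and let $P$ be a polyhedron with nonempty interior. Minimize

$$\Psi(\xi,B)=\frac{\|\xi-o\|^2}{2\sigma^2}+\frac12\operatorname{tr}(B^2-I)-\ln\det B \tag{5}$$

over all $\xi$ and all symmetric $B\succ0$ for which the ellipsoid $\{\xi+\sigma Bv:\|v\|\le1\}$ lies in $P$. The optimal $\xi$ is the *center* of $P$, and the optimal value is denoted $V(P)$.

An inequality $g^Tx\le b$ of $P$ contributes the convex constraint $g^T\xi+\sigma\|Bg\|\le b$. The objective is strictly convex with compact sublevel sets, so the minimizer exists and is unique. Note that $V(\mathbb R^n)=0$.

*Definition 3 (Run):* A *run* takes points $z_0,o$, numbers $R,\Delta>0$, and a length $N$. Set

$$\beta=4/N,\qquad \sigma^2=50R^2/N,\qquad P_0=\mathbb R^n.$$

For $k=0,\dots,N-1$, let $\xi_k$ be the center of $P_k$ and compute

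$$
\begin{aligned}
y_k&=\frac{z_k+\beta\xi_k}{1+\beta},\qquad g_k=\nabla f(y_k),\qquad \theta_k=g_k^T(\xi_k-y_k),\\
z_{k+1}&=\begin{cases}y_k,& f(z_k)-f(y_k)\ge\beta\theta_k\quad\text{(accept)}\\ z_k,&\text{otherwise}\quad\text{(reject)}\end{cases}\\
P_{k+1}&=\begin{cases}P_k\cap\{x:g_k^T(x-\xi_k)\le0\},&\theta_k\ge-\Delta/4\quad\text{(cut)}\\ P_k,&\text{otherwise.}\end{cases}
\end{aligned}\tag{6}
$$

Stop early if $g_k=0$ or if $P_{k+1}$ has empty interior. Let $\bar x$ be a point of least function value among $z_0$ and the $y_k$, and let

$$\underline f=\min_{\|x-o\|\le R}\ \max_k\big[f(y_k)+g_k^T(x-y_k)\big]. \tag{7}$$

The run *succeeds* if

$$f(\bar x)\le\max\{f(z_0)-\Delta,\ \underline f\}+\Delta/2, \tag{8}$$

and it *fails* otherwise.

*Definition 4 (CM Method):* Evaluate the oracle at $x_0$, and stop if $\nabla f(x_0)=0$. In stage $s=0,1,\dots$, perform runs with $z_0=x_s$, $\Delta=\Delta_s=2^{-s}\Delta_0$, and $N=1,2,4,\dots$ until one succeeds. Then set $x_{s+1}=\bar x$. The remaining inputs are as follows.

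- If $m>0$, use $\Delta_0=\|\nabla f(x_0)\|^2/(2m)$, $o=x_s$, and $R=\sqrt{2\Delta_s/m}$.
- If $m=0$, use a given $R\ge\|x_0-x_\star\|$, $o=x_0$, and $\Delta_0=R\|\nabla f(x_0)\|$.

The output $\hat x_t$ is the most recent $x_s$ after $t$ oracle calls beyond the first.

*Theorem 1 (Centered Momentum Method):* Let $f\in\mathcal S_{m,M}$ and $C=2\cdot10^6$. From any $x_0\in\mathbb R^n$, the CM method satisfies the following for all $t\ge1$.

(a) If $m>0$, then

$$\|\hat x_t-x_\star\|\le c\rho^t,\qquad f(\hat x_t)-f_\star\le\frac m2c^2\rho^{2t}, \tag{9}$$

where $c=\sqrt2\,\|\nabla f(x_0)\|/m$ and

$$\rho=\exp\Big(-\frac1{C\,d(M,m)}\Big)\le\exp\Big(-\frac{1}{C\lceil (L/m)^{1/3}\rceil}\Big). \tag{10}$$

(b) If $m=0$, then

$$f(\hat x_t)-f_\star\le LR^2\,(C/t)^3. \tag{11}$$

*Corollary 1:* For $m>0$, the CM method guarantees $\|\hat x_t-x_\star\|\le\epsilon$ once $t\ge C\,d(M,m)\ln(c/\epsilon)$, and $d(M,m)$ obeys the bounds in Table II.

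**TABLE II.** Upper bounds on $d(M,m)$, where $\lambda_j=\lambda_j(M)$

| Assumption | Bound |
|---|---|
| None | $\lceil(\lambda_1/m)^{1/2}\rceil$ |
| None | $\lceil(\operatorname{tr}M/m)^{1/3}\rceil$ |
| $\lambda_j\le\lambda j^{-a}$ with $a>0$ | $\lceil(a^a\lambda/m)^{1/(2+a)}\rceil$ |
| $\operatorname{rank}M\le p$ | $1+p\ln^+(\lambda_1/m)$ |

*Proof:* We check (4) in each case. In the first row, every term vanishes. In the second, use $\ln^+x\le x$. In the third, use

$$\sum_j\ln^+(K/j^a)\le\int_0^\infty\ln^+(K/x^a)\,dx=aK^{1/a}$$

with $K=\lambda/(md^2)$. In the fourth, at most $p$ terms are nonzero, and each is at most $\ln^+(\lambda_1/m)$. ∎

By the first row, the CM method also matches, up to a constant factor, the accelerated complexity for the sharper smoothness constant $m+\lambda_1$.

*Remark 1:* No choice of momentum parameters gives this result. Suppose a method adds to $x_0$ a combination of past gradients whose scalar coefficients depend only on $m$, $L$, and the iteration indices. On $f(x)=\lambda x^2/2$ in one dimension, its error after $t$ steps is $p_t(\lambda)x_0$, where $p_t$ has degree at most $t$ and $p_t(0)=1$. Every $\lambda\in[m,L]$ respects the trace bound. Chebyshev's theorem therefore limits the rate to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

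*Remark 2:* By (13) below, $\xi_k-o$ lies in the span of the cut normals, and $B$ is the identity on the orthogonal complement. Problem (5) can thus be solved in at most $k$ dimensions, and (7) in at most $N$. Apart from these small programs, a run needs $\mathcal O(nN)$ storage and $\mathcal O(nN)$ operations per iteration. We have not optimized $C$, and we make no claim about speed at practical condition numbers. The method itself does not use $C$.

## III. Analysis

Theorem 1 follows from the fact that a long run cannot fail.

*Theorem 2 (Analysis):* Let $f\in\mathcal S_{0,Q}$ and $f(z_0)-f_\star\le\Delta$. If a run of length $N$ fails, then

$$N<5\cdot10^4\; d(Q,\Delta/R^2). \tag{12}$$

We use two lemmas. The first is the standard cocoercivity inequality in matrix form.

*Lemma 1:* Let $f\in\mathcal S_{0,Q}$. For any $y$ and $z$, there is a vector $w$ with

$$\nabla f(y)-\nabla f(z)=Q^{1/2}w,\qquad \|w\|^2\le2D,$$

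where $D=f(z)-f(y)-\nabla f(y)^T(z-y)$.

*Proof:* Bound $f(z+h)$ from below by the tangent plane at $y$, and from above by (3) at $z$. With $\delta=\nabla f(y)-\nabla f(z)$, this gives $\delta^Th-\frac12h^TQh\le D$ for all $h$. Hence $\delta$ lies in the range of $Q$, and maximizing over $h$ gives the claim. ∎

The second lemma shows that every cut raises $V$ by an amount that is independent of the dimension.

*Lemma 2:* Let $\xi$ be the center of $P$, let $g\ne0$, and let $P'=P\cap\{x:g^T(x-\xi)\le0\}$ have nonempty interior. Then

$$V(P')-V(P)\ge\tfrac12-\ln\tfrac32>0.094.$$

*Proof:* Translate and scale so that $o=0$ and $\sigma=1$. Let $(\xi,B)$ be optimal for $P$, and put $\Sigma=B^2$. Let $a_i$ be the normals of the active constraints, scaled so that $v_i=Ba_i$ is a unit vector. Slater's condition holds, so multipliers $\nu_i\ge0$ exist. Stationarity, written in the coordinates $(\xi,\Sigma)$, reads

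$$\xi=-\sum_i\nu_ia_i,\qquad \Sigma^{-1}=I+\sum_i\nu_ia_ia_i^T. \tag{13}$$

In particular, $\sum_i\nu_iv_iv_i^T=I-\Sigma\preceq I$.

Let $(\xi+h,B')$ be optimal for $P'$, and put $\Sigma'=B'^2$. Define

$$X=(B^{-1}\Sigma'B^{-1})^{1/2},\qquad r_i=\|B'a_i\|=\|Xv_i\|,\qquad e_i=1-r_i-a_i^Th.$$

The new ellipsoid lies in $P$, so $e_i\ge0$. Set

$$S=\sum_i\nu_ie_i,\qquad u=\big(\|h\|^2+\|X-I\|_F^2\big)^{1/2}.$$

Since $|r_i-1|\le\|(X-I)v_i\|$, we have

$$\sum_i\nu_i(r_i-1)^2\le\|X-I\|_F^2. \tag{14}$$

From (13),

$$\xi^Th=\sum_i\nu_i(e_i+r_i-1),\qquad \operatorname{tr}(\Sigma'-\Sigma)=\operatorname{tr}(X^2-I)-\sum_i\nu_i(r_i^2-1).$$

Substituting these into (5) and using (14) gives

$$
\begin{aligned}
V(P')-V(P)&=S+\tfrac12\|h\|^2+\tfrac12\operatorname{tr}(X^2-I)-\tfrac12\sum_i\nu_i(r_i-1)^2-\ln\det X\\
&\ge S+\tfrac12\|h\|^2+\operatorname{tr}(X-I)-\ln\det X.
\end{aligned}
$$

Let $\omega(x)=x-\ln(1+x)$ for $x\ge0$. We have $x^2/2\ge\omega(x)$, and $x-1-\ln x\ge\omega(|x-1|)$ for $x>0$. Also $\omega(x)/x^2$ is decreasing, so $\sum_j\omega(x_j)\ge\omega\big((\sum_jx_j^2)^{1/2}\big)$. Apply these facts to $\|h\|$ and the eigenvalues of $X$. Since $0\le\omega'\le1$, we obtain

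$$V(P')-V(P)\ge S+\omega(u)\ge\omega(u+S). \tag{15}$$

It remains to show that $u+S\ge1/2$. Let $H=\|B^{-1}h\|$ and $x_i=a_i^Th$, so that $|x_i|\le H$. The identity $x_i^2=x_i(1-r_i)-x_ie_i$ implies $x_i^2\le(1-r_i)^2+2He_i$. By (13) and (14),

$$H^2=\|h\|^2+\sum_i\nu_ix_i^2\le u^2+2HS,$$

and so $H\le u+2S$.

On the other hand, $\xi$ lies on the cutting hyperplane, so it is not interior to the new ellipsoid. This means $\|X^{-1}B^{-1}h\|\ge1$, and hence $H\ge\lambda_n(X)\ge1-u$. The two bounds on $H$ give $u+S\ge1/2$. ∎

*Proof of Theorem 2:* Suppose the run fails, and let $x^\circ$ attain the minimum in (7). Since (8) is violated, every executed step satisfies

$$f(y_k)>f(z_0)-\Delta/2,\qquad g_k^T(y_k-x^\circ)>\Delta/2. \tag{16}$$

Thus $g_k\neq0$, and at each cut

$$g_k^T(\xi_k-x^\circ)>\mu_k:=\theta_k+\Delta/2\ge\Delta/4. \tag{17}$$

So $x^\circ$ is interior to every polyhedron, and the run performs all $N$ steps.

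*Step 1: Most steps are cuts.* Because $y_k-z_k=\beta(\xi_k-y_k)$, convexity gives

$$D_k:=f(z_k)-f(y_k)-g_k^T(z_k-y_k)=f(z_k)-f(y_k)+\beta\theta_k\ge0.$$

The acceptance rule then yields

$$
\begin{aligned}
\text{accepted:}&\quad f(z_k)-f(z_{k+1})\ge\max\{\beta|\theta_k|,\ D_k/2\},\\
\text{rejected:}&\quad 0\le D_k<2\beta\theta_k.
\end{aligned}\tag{18}
$$

Hence $f(z_k)$ is nonincreasing, and by (16) its total decrease is less than $\Delta/2$.

A rejected step has $\theta_k>0$, so it is a cut. A step without a cut is therefore accepted, and it lowers $f(z_k)$ by more than $\beta\Delta/4=\Delta/N$. There are fewer than $N/2$ such steps. Lemma 2 now gives $V(P_N)>0.047N$.

*Step 2: The cuts have a large determinant.* Let $G$ be the $n\times N$ matrix whose column $k$ is $\sigma g_k/\mu_k$ at a cut and zero otherwise. Take $B=(I+GG^T)^{-1/2}$. Every column of $BG$ has norm at most one, so $\sigma\|Bg_k\|\le\mu_k$ at each cut. By (17), the pair $(x^\circ,B)$ is feasible in (5) for $P_N$. Since $B\preceq I$ and $\|x^\circ-o\|\le R$,

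$$V(P_N)\le0.01N+\tfrac12\ln\det(I+GG^T).$$

Combining this with Step 1,

$$\ln\det(I+GG^T)>0.074N. \tag{19}$$

*Step 3: Factoring $G$.* By Lemma 1, $g_k-\nabla f(z_k)=Q^{1/2}w_k$ with $\|w_k\|^2\le2D_k$. Applying the lemma to $x_\star$ and $z_1$ also gives $\nabla f(z_1)=Q^{1/2}p_0$ with $\|p_0\|^2\le2\Delta$.

For $k\ge1$, let $p_k=w_k$ at accepted steps and $p_k=0$ otherwise. For $k\ge0$, let $q_k=w_k/\mu_k$ at rejected steps and $q_k=0$ otherwise. Then $\nabla f(z_{k+1})=Q^{1/2}(p_0+\dots+p_k)$, and at every cut

$$\frac{g_k}{\mu_k}=Q^{1/2}\Big(\frac{p_0+\dots+p_k}{\mu_k}+q_k\Big). \tag{20}$$

At rejected steps, $\mu_k^2\ge2\theta_k\Delta$. So (18) gives

$$\sum_k\|p_k\|^2\le2\Delta+4\cdot\frac\Delta2=4\Delta,\qquad \sum_k\|q_k\|^2\le N\,\frac{2\beta}\Delta=\frac8\Delta. \tag{21}$$

Let $T$ be the $N\times N$ upper triangular matrix of ones. Let $\Lambda$ be diagonal, with entry $\Delta/(4\mu_k)\in(0,1]$ at each cut and zero elsewhere. Then (20) says that $G=Q^{1/2}WZ$, where

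$$W=\sigma\Big[\tfrac4\Delta p_0,\dots,\tfrac4\Delta p_{N-1},\ q_0,\dots,q_{N-1}\Big],\qquad Z=\begin{bmatrix}T\Lambda\\ I\end{bmatrix}.$$

*Step 4: The determinant is small.* Put $\eta=\Delta/R^2$. By (21), $\|W\|_F^2\le72\sigma^2/\Delta=3600/(\eta N)$, and so

$$s_j(W)^2\le\frac{3600}{\eta Nj}.$$

The matrix $T$ is the inverse of the first-difference matrix. Its singular values are

$$s_j(T)=\Big(2\sin\frac{(2j-1)\pi}{4N+2}\Big)^{-1}\le\frac{3N}{2j},\qquad 1\le j\le N.$$

Therefore $s_j(Z)^2\le1+s_j(T)^2\le4N^2/j^2$.

Horn's inequality states that $\prod_{j\le l}s_j(XY)\le\prod_{j\le l}s_j(X)s_j(Y)$ for every $l$. Such inequalities between the partial products of two decreasing sequences imply the corresponding inequality between their sums under $\phi$, whenever $\phi(e^x)$ is increasing and convex [17, Sec. 3.3]. We apply this to the three factors of $G$ with $\phi(s)=\ln(1+s^2)$:

$$\ln\det(I+GG^T)\le\sum_{j}\ln\Big(1+\frac{14400\,N\lambda_j(Q)}{\eta j^3}\Big).$$

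Let $d=d(Q,\eta)$. By (4), $\lambda_j(Q)\le\eta d^2e^{u_j}$ with $u_j\ge0$ and $\sum_ju_j\le d$. The last sum is therefore at most

$$d+\int_0^\infty\ln\Big(1+\frac{14400\,d^2N}{x^3}\Big)dx=d+\frac{2\pi}{\sqrt3}\,(14400\,d^2N)^{1/3}.$$

With (19), this shows that $x=N/d$ satisfies $0.074x<1+89x^{1/3}$. That inequality is false for $x\ge5\cdot10^4$. ∎

*Proof of Theorem 1:* We first show by induction that $f(x_s)-f_\star\le\Delta_s$. For $s=0$, this follows from strong convexity if $m>0$ and from convexity if $m=0$. If it holds for $s$, then $\|x_\star-o\|\le R$ in that stage. Both entries of the maximum in (8) are then at most $f_\star$, so a successful run gives $f(x_{s+1})-f_\star\le\Delta_s/2$.

Next, $f\in\mathcal S_{0,Q}$ with $Q=mI+M$. By Theorem 2 and the doubling of $N$, stage $s$ uses fewer than

$$2\cdot10^5\,d(Q,\Delta_s/R^2) \tag{22}$$

oracle calls.

(a) Here $\Delta_s/R^2=m/2$. Let $d=d(M,m)$. For every $\lambda\ge0$,

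$$\ln^+\frac{m+\lambda}{(m/2)(2d)^2}\le\ln^+\frac{\lambda}{md^2},$$

so $d(Q,m/2)\le2d$. After $t$ calls, the number of completed stages thus satisfies $s\ge t/(4\cdot10^5d)-1$. Hence $f(\hat x_t)-f_\star\le2\Delta_0\rho^{2t}$, which is the second bound in (9). The first follows by strong convexity. The inequality in (10) follows from $\ln^+x\le x$ in (4).

(b) Here $\Delta_i\le\Delta_0\le LR^2$, so $d(M,\Delta_i/R^2)\le2(LR^2/\Delta_i)^{1/3}$. If $\hat x_t=x_s$, then stage $s$ has not finished. Summing (22) over the stages $i\le s$ gives

$$t\le\frac{4\cdot10^5}{1-2^{-1/3}}\Big(\frac{LR^2}{\Delta_s}\Big)^{1/3}\le C\Big(\frac{LR^2}{\Delta_s}\Big)^{1/3}.$$

This proves (11). ∎

*Remark 3:* Steps 1 and 2 use only convexity, so the method also applies with subgradients. Let $f(x)=\frac1p\sum_i\ell_i(a_i^Tx)$ have a minimizer, where the losses are convex and $1$-Lipschitz and $\|a_i\|\le1$. Put $Q=\frac1p\sum_ia_ia_i^T$. Every subgradient equals $Q^{1/2}w$ with $\|w\|\le1$, so $G=Q^{1/2}W$ with $\|W\|_F^2\le800R^2/\Delta^2$. Since $\ln(1+s^2)\le s$, inequality (19) gives

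$$0.074N<\sum_js_j(G)\le\sqrt{\operatorname{tr}Q}\,\|W\|_F.$$

A failed run thus has $N<400R/\Delta$. Summing over stages, the unchanged method with $m=0$ has error $\mathcal O(R/t)$, compared with $\mathcal O(R/\sqrt t)$ for the subgradient method.

## IV. Lower Bounds

In this section a deterministic method may choose its queries and output as arbitrary functions of the previous answers.

*Theorem 3 (Lower Bounds):* Fix a deterministic method and an integer $t\ge1$. Let $x_0=0$, and let $\hat x$ be the output after $t$ calls.

(a) Suppose $m>0$ and $\lambda_r(M)\ge4\cdot10^5\,r^2m$ for some index $r$. Even if the method knows $M$, there is an $f\in\mathcal S_{m,M}$ with $f(x_0)>f_\star$ and

$$f(\hat x)-f_\star\ge\tfrac1{24}\,200^{-2\lceil(t+1)/r\rceil}\,\big(f(x_0)-f_\star\big). \tag{23}$$

(b) Suppose $L>0$ and $n\ge3t+2$. There is a least-squares function of the form (2), with $m=0$, $\operatorname{tr}M\le L$, and a minimizer $x_\star\ne0$, such that

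$$f(\hat x)-f_\star\ge\frac{3L\|x_\star\|^2}{32(t+1)^3}. \tag{24}$$

*Proof:* Part (a) is proved in the Appendix. Part (b) rescales Nesterov's example [2, Sec. 2.1.2]. Let $r=2t+1$, $\lambda=L/(t+1)$, and

$$\varphi(v)=\frac\lambda8\Big[(v_1-1)^2+\sum_{i=1}^{r-1}(v_i-v_{i+1})^2+v_r^2\Big].$$

The Hessian of $\varphi$ has trace $\lambda r/2\le L$. Its minimum is $\lambda/(16(t+1))$, attained at a point of squared norm at most $2(t+1)/3$. On vectors supported in the first $t$ coordinates, its minimum is $\lambda/(8(t+1))$.

Take $f(x)=\varphi(U^Tx)$, where $U$ has orthonormal columns that are chosen during the interaction. Count the output as query $t+1$, and choose column $i$ orthogonal to the first $\min\{i,t+1\}$ queries. This is possible because $n\ge r+t+1$. The answer to query $i$ then involves only the first $i$ columns, and $U^T\hat x$ is supported in the first $t$ coordinates. This gives (24). ∎

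Part (b) shows that (11) is optimal up to its constant. For (10), take $M$ with $r$ equal nonzero eigenvalues, where $r=\lfloor((\kappa-1)/(4\cdot10^5))^{1/3}\rfloor$. For large $\kappa$ and $n\ge r$, parts (a) of Theorems 1 and 3 show that the best deterministic linear rate under the trace bound is

$$1-\Theta(\kappa^{-1/3}).$$

The functions in part (a) need not be linear models. The exponent $1/3$ is nevertheless necessary for (2). Add $\frac m2\|x\|^2$ to the example in part (b), with $m\le L/(16(t+1)^3)$. The same argument leaves an error of at least $m\|x_\star\|^2$ after $t$ calls.

Theorem 3 also applies to each spectrum separately. Let $r_0$ be the largest index with $\lambda_{r_0}\ge mr_0^2$, and suppose $r_0\ge640$. Then part (a) holds with $r=\lfloor r_0/640\rfloor$. For $d>r_0$, only the first $r_0$ terms of (4) can be nonzero, so $d(M,m)\le1+r_0\ln(\lambda_1/m)$. For such $M$, the number of calls per digit made by the CM method is within a factor $\mathcal O(\ln(\lambda_1/m))$ of the best deterministic method that knows $M$.

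## V. Conclusion

When the curvature of a convex function is dominated by one fixed matrix, a black-box method can exploit the spectrum of that matrix without knowing it. Under a trace bound, the optimal deterministic linear rate in high dimension is $1-\Theta(\kappa^{-1/3})$, and the optimal error without strong convexity is $\Theta(LR^2/t^3)$. The upper bounds hold globally for linear models with smooth convex losses, including those used to test the TM method. We leave open whether the same rates can be reached with small constants and the per-iteration cost of a quasi-Newton update.

## Appendix

We prove Theorem 3(a) by combining the nested-box adversary of Nemirovsky and Yudin [18] with local smoothing in the manner of [19].

By scaling, assume $m=1/2$. Work in the span of the top $r$ eigenvectors of $M$, identified with $\mathbb R^r$. On its orthogonal complement we add $\frac m2\|\cdot\|^2$, which can only increase the error. Count the output as a query, let $S=\lceil(t+1)/r\rceil$, and pad the queries to a total of $Sr$. Group them into blocks $s=1,\dots,S$ of length $r$.

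### A. Construction

For $s\geq0$, put

$$\tau_s=200^{-s},\qquad \gamma_s=200\,r\tau_s,\qquad E_s=\gamma_s\tau_s.$$

For each $s\le S$ we choose signed coordinate vectors $v_{s,1},\dots,v_{s,r}$, using every coordinate once. Starting from $o_0=0$ and $b_0=0$, define

$$
\begin{aligned}
o_{s+1}&=o_s-\tau_s\textstyle\sum_jv_{s,j},\qquad b_{s+1}=b_s-\tfrac78E_s,\\
\Phi_s(p)&=\max\Big\{\|p-o_s\|_\infty-3\tau_s,\ \max_j\big[v_{s,j}^T(p-o_s)-\tfrac{j\tau_s}{2r}\big]\Big\},\\
h_s(p)&=\tfrac12\|p-o_s\|^2+\gamma_s\Phi_s(p)+b_s.
\end{aligned}
$$

Let $h=\max_{0\le s\le S}h_s$ and $\lambda=2\cdot10^5r^2$, and set

$$f(x)=\min_p\Big\{h(p)+\frac\lambda2\|x-p\|^2\Big\}. \tag{25}$$

Since $h$ is $1$-strongly convex, $f$ is strongly convex with parameter $\lambda/(\lambda+1)\ge m$. Its gradient is $\lambda$-Lipschitz, and $\lambda\le\lambda_r(M)$. So the extension of $f$ lies in $\mathcal S_{m,M}$. Also $f\le h$ and $f_\star=\min h$.

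The vectors $v_{0,j}$ are fixed in advance. When query $j$ of block $s$ is $x$, choose a coordinate unused in that block on which $x-o_s$ is largest in magnitude. Let $v_{s,j}$ be that coordinate vector, signed so that $v_{s,j}^T(x-o_s)\ge0$.

The function $h$ is a maximum of finitely many quadratic pieces. We answer each query using (25) with only the pieces determined so far. We must show that these answers agree with the final $f$.

### B. Two Comparisons

The function $\Phi_s$ is $1$-Lipschitz in $\|\cdot\|_\infty$, and $\Phi_s(o_{s+1})\le-\tau_s$. For $u\ge s$, we have $\|o_u-o_s\|_\infty\le1.01\tau_s$ and $b_u>b_s-0.88E_s$.

*(i) If $\Phi_s(p)\ge-\frac34\tau_s$, then $h_u(p)<h_s(p)$ for all $u>s$.*

The hypothesis gives $\|p-o_{s+1}\|_\infty\ge\tau_s/4$, so $\Phi_{s+1}(p)\ge0$. By induction, it suffices to treat $u=s+1$. Let

$$\zeta=\|p-o_s\|_\infty+\tau_s\le\Phi_s(p)+4\tau_s.$$

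From $h_s$ to $h_{s+1}$, the quadratic term increases by at most $r\tau_s\zeta=\gamma_s\zeta/200$. Also $\gamma_{s+1}\Phi_{s+1}(p)\le\gamma_s\zeta/200$. Therefore

$$h_{s+1}(p)-h_s(p)\le\gamma_s\big(0.04\tau_s-0.99\,\Phi_s(p)-0.875\tau_s\big)<0.$$

*(ii) If $\|p-o_{s+1}\|_\infty\le4\tau_{s+1}$, then $h_s(p)\le b_s-0.97E_s$. If also $s<S$, then $h_s(p)<h_{s+1}(p)$.*

Indeed, $\Phi_s(p)\le-0.98\tau_s$, and the quadratic term is at most $0.003E_s$. On the other hand, $h_{s+1}\ge b_{s+1}-3E_{s+1}>b_s-0.88E_s$ everywhere.

### C. Consistency of the Answers

Let $x$ be query $j$ of block $s$, and let $p$ attain the minimum in (25) for the final $h$. We claim that no piece determined after this query is active at $p$, and that

$$\Phi_u(p)\ge-\tfrac34\tau_u\quad\text{for some }u\in\{s-1,s\}. \tag{26}$$

If (26) holds with $u=s-1$, the claim follows from (i).

Otherwise, $\|p-o_{s-1}\|_\infty\le2.25\tau_{s-1}$. By (ii), every $h_u$ with $u\le s-2$ is then inactive at $p$. The subgradients of the remaining $h_u$ at $p$ have norm at most

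$$3.3\sqrt r\,\tau_{s-1}+\gamma_{s-1}\le40800\,r\tau_s.$$

Since $\lambda(x-p)\in\partial h(p)$, it follows that $\|x-p\|<\tau_s/(4r)$.

For $i>j$, we have $v_{s,i}^T(x-o_s)\le v_{s,j}^T(x-o_s)$, and the offsets differ by at least $\tau_s/(2r)$. So piece $i$ lies strictly below piece $j$ at $p$. Moreover, $\Phi_s(p)\ge-\tau_s/2-\tau_s/4$. This is (26) with $u=s$, and (i) excludes all later blocks. The claim is proved.

Near $p$, the function $h$ therefore equals the maximum of the pieces known when $x$ was queried. By convexity, $p$ also solves (25) for that partial maximum. The value and gradient given to the method are thus $f(x)$ and $\nabla f(x)$.

### D. The Error

By (26), every query $x$ satisfies

$$f(x)\ge h(p)\ge b_u-\tfrac34E_u\ge b_{S+1}+\tfrac18E_S.$$

Applying (ii) at $p=o_{S+1}$ for each $s$ gives $f_\star\le h(o_{S+1})\le b_{S+1}$. Hence $f(\hat x)-f_\star\ge E_S/8$.

At the starting point, (i) gives $h(0)=h_0(0)=-E_0/(2r)$. This exceeds $b_{S+1}$, so $0$ is not a minimizer of $h$ or of $f$. Finally, $f(0)\le0$ and $f_\star\ge\min h_0\ge-3E_0$, so $f(0)-f_\star\le3E_0$. Since $E_S/E_0=200^{-2S}$, this proves (23). ∎
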